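# Measuring a force beyond the Smoluchowski–Kramers approximation: the minimax rate in an unknown medium

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the force on a particle of small mass $\mu$ can be estimated from $n$ positions recorded with step $\Delta$, when friction and temperature are unknown functions of position. The Smoluchowski–Kramers limit does not determine the force in such a medium. For $s$-smooth periodic forces in dimension $d$ and high-frequency sampling, we prove that the minimax rate is
$$(n\Delta)^{-s/(2s+d)}+(n\mu^2/\Delta^2)^{-s/(2s+2+d)}.$$
Thus a long record separates the force from the noise-induced drift exactly when $n\mu^2/\Delta^2\to\infty$. This allows steps far longer than the velocity relaxation time. As an example, we find the optimal rate for the strength of a periodic potential.

## 1. Introduction

We study the measurement of the force on a Brownian particle of small mass from its sampled positions. He, Duan and Cheng [1] fit the first order Smoluchowski–Kramers equation to such data by least squares. For constant friction and noise, they prove consistency when first the mass tends to zero and then the sample size tends to infinity. In the experiment that motivates them [2], however, the friction varies in space. The limit equation then contains a noise-induced drift [3], which depends on how the noise is related to the friction [4].

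At a known uniform temperature this drift can be estimated and subtracted [5, 6]. If the temperature field is unknown, different forces have the same limit equation. Serov et al. [7] treat this ambiguity as the inverse form of the Itô–Stratonovich dilemma, and average over the unknown convention. Methods for second order equations [8–10] require the velocity to be observed or resolved by the sampling, while multiscale methods [11] estimate the limit equation. We know of no result that decides whether the force in an unknown medium can be recovered when the sampling is slower than the velocity relaxation.

In this paper we answer the question with matching upper and lower bounds, in every dimension and for matrix friction. Inertia leaves a covariance of order $\mu$ between consecutive displacements. Together with the limit drift and diffusion, this covariance determines the temperature, the friction and the force. We show that three least squares fits exploit it at the optimal rate. For the lower bound we compare second order systems with the same limit equation, including systems that are easily distinguished from that limit.

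Several ingredients are borrowed. The displacement covariance of a free particle is classical Ornstein–Uhlenbeck theory. Our diffusion statistic is the covariance-corrected one of [12], and series regression for diffusions follows [13]. Enlarging non-Markovian observations to bound their information is an idea used in [14]. The systems in our lower bound have friction proportional to noise, a case singled out in [4].

## 2. Settings and assumptions

We consider Newton's equation in $\mathbb R^d$,
$$\mu\ddot x=F(x)-\gamma(x)\dot x+\sqrt{2\theta(x)\gamma(x)}\,\dot W_t,\qquad x(0)=x_0,\quad \dot x(0)=v_0. \tag{2.1}$$
The force $F$, the symmetric friction matrix $\gamma$ and the scalar thermal energy $\theta$ are unknown. The mass $\mu>0$ is known. It fixes the unit of force, since multiplying $(\mu,F,\gamma,\theta)$ by a constant leaves the path unchanged.

Put $M=\gamma^{-1}$ and $(\operatorname{div}M)_i=\sum_j\partial_jM_{ij}$. The Smoluchowski–Kramers limit of (2.1) is [3]
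$$\dot x=b(x)+\sqrt{2D(x)}\,\dot W_t,\qquad b=MF+\theta\operatorname{div}M,\quad D=\theta M. \tag{2.2}$$
We add a third function, $\kappa=\theta\operatorname{tr}M^2$. Since $b-\operatorname{div}D=M(F-\nabla\theta)$, we have
$$\theta=\frac{\operatorname{tr}D^2}{\kappa},\qquad F=\theta D^{-1}(b-\operatorname{div}D)+\nabla\theta. \tag{2.3}$$

We observe $x(k\Delta)$, $0\le k\le n$, without measurement error. Set
$$T=n\Delta,\qquad N=n\mu^2/\Delta^2.$$
Fix $L\ge2$, $K>0$ and $s\ge2$ with $s>1+d/2$. We make two assumptions.

- **A1.** The coefficients are $1$-periodic in each variable. Their Hölder norms satisfy $\|F\|_{C^s},\|\gamma\|_{C^{s+1}},\|\theta\|_{C^{s+1}}\le L$, entry by entry. Also $\gamma\ge I/L$ and $\theta\ge1/L$.
- **A2.** $T\ge1$, $\Delta\le K/T$ and $\mu\le K/T$.

The condition on $\Delta$ says that $n\Delta^2\le K$. It includes the scheme $T\asymp\sqrt n$ of [1].

To define the estimator, let $\tau$ be the smallest positive multiple of $\Delta$ with $\tau\ge\mu\log^2\mu$. Put $X_k=x(k\tau)$, $Y_k=X_{k+1}-X_k$, $\ell=\lfloor T/\tau\rfloor-2$, and
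$$H_k^b=\frac{Y_{k+1}}{\tau},\qquad H_k^D=\frac{(Y_k+Y_{k+1})^{\otimes2}-Y_k^{\otimes2}}{2\tau},\qquad H_k^\kappa=\frac{Y_k\cdot Y_{k+1}}{\mu}.$$
Let $V_J$ be the space of real trigonometric polynomials with frequencies $|j|_\infty\le J$, where
$$J=\big\lfloor\min\{T^{1/(2s+d)},\,N^{1/(2s+2+d)}\}\big\rfloor.$$
For $m\in\{b,D,\kappa\}$, let $\hat m$ minimize the objective function
$$\sum_{k=1}^{\ell}|H_k^m-\phi(X_k)|^2$$
over $\phi$ with entries in $V_J$. Define $\hat\theta$ and $\hat F$ by substituting in (2.3). Set $\hat F=0$ if $J=0$, if some step is not uniquely defined, or if the result exceeds $2L$ in supremum norm.

Write $\|\cdot\|_2$ for the $L^2$ norm on the unit torus. **Our aim is to prove that $\hat F$ attains the rate**
$$\mathcal R=\min\big\{1,\ T^{-s/(2s+d)}+N^{-s/(2s+2+d)}\big\}$$
**and that no estimator does better.**

Constants $c,C$ depend only on $d,s,L,K,v_0$. A random variable is $O(a)$ if its $L^p(\mathbb P)$ norm is at most $C_pa$ for every finite $p$.

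Put $u=\sqrt\mu\,\dot x$. Itô's formula gives $\frac{d}{dt}\mathbb E|u|^{2p}\le\mu^{-1}(C_p-c\,\mathbb E|u|^{2p})$ and
$$d(x+\sqrt\mu\,Mu)=\big(MF+((u\cdot\nabla)M)u\big)dt+\sqrt{2D}\,dW. \tag{2.4}$$
Hence, uniformly in $t$,
$$u(t)=O(1),\qquad x(t+h)-x(t)=O(\sqrt{h+\mu})\quad(0\le h\le1). \tag{2.5}$$

Fix $s_0\in(1,2)$ with $s_0<s-d/2$. We use three standard facts.

- **F1** (Fredholm alternative, Harnack and Schauder estimates [15]). On the torus, $\mathcal A=b\cdot\nabla+D:\nabla^2$ has an invariant probability density $\rho$ with $\rho\ge c$ and $\|\rho\|_{C^s}\le C$. The equation $\mathcal A\chi=\phi-\int\phi\rho$ has a solution with $\|\chi\|_{C^3}\le C\|\phi\|_{C^{s_0}}$.
- **F2** (Jackson, Bernstein, Nikolskii). Each $m\in C^r$ has an approximant $m_J\in V_J$ with $\|m-m_J\|_{C^j}\le CJ^{j-r}\|m\|_{C^r}$ for integers $0\le j\le r$. For $\phi\in V_J$, we have $\|\nabla\phi\|_2\le CJ\|\phi\|_2$ and $\|\phi\|_\infty\le CJ^{d/2}\|\phi\|_2$.
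- **F3** (Varshamov–Gilbert and Fano [16]). For $q\ge8$, the cube $\{0,1\}^q$ contains at least $2^{q/8}$ points at mutual Hamming distance at least $q/8$. For any law $\mathbb Q$, every test among $S$ laws $\mathbb P_i$ has average error at least $1-(\max_i\mathrm{KL}(\mathbb P_i\|\mathbb Q)+\log2)/\log S$.

## 3. Consistency and rate

The upper bound is trivial if $J=0$ or $T$ is bounded. We therefore take $J\ge1$ and $T$ large. Put $\delta=\sqrt\tau$ and $\varepsilon=\sqrt{\mu/\tau}\le1/|\log\mu|$. By A2 and $2s+d\ge5$,
$$\tau\le CT^{-1}\log^2T,\qquad e^{-c/\varepsilon^2}\le C\mu^2,\qquad J\le T^{1/5}. \tag{3.1}$$
Let $U_k=u(k\tau)$, and let $\mathbb E_k$ denote conditional expectation given the whole past at time $k\tau$. We first compute the conditional means of the three statistics, uniformly in $\varepsilon$.

**Lemma 3.1.** *There are odd polynomials $q^D,q^\kappa$ in $u$, of degree at most three and with coefficients bounded in $C^1$, such that*
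$$\begin{aligned}
\mathbb E_kH_k^b&=b(X_k)+O(\sqrt\tau),\\
\mathbb E_kH_k^D&=D(X_k)+\sqrt\mu\,q^D(X_k,U_k)+O(\tau),\\
\mathbb E_kH_k^\kappa&=\kappa(X_k)+\varepsilon^{-2}\big[\sqrt\mu\,q^\kappa(X_k,U_k)+O(\tau)\big].
\end{aligned}$$
*For either polynomial $q$ and every periodic $\phi\in C^1$,*
$$\mathbb E_{k}[\phi(X_{k+1})q(X_{k+1},U_{k+1})]=O(\sqrt\mu\,\|\phi\|_{C^1}). \tag{3.2}$$

*Proof.* Measure time from $k\tau$ in units of $\tau$. For $i=0,1$, let $\delta\xi^i_t$ be the displacement during $[i,i+1]\cap[0,t]$. Thus $\xi_2^i=Y_{k+i}/\delta$, and $\xi_t=O(1)$ by (2.5). On $[i,i+1]$, the process $(x,\xi,u)$ has generator $\mathcal G_i+\delta\varepsilon^{-1}\mathcal L_1$, where
$$\mathcal G_i=\varepsilon^{-2}\mathcal L_0+\varepsilon^{-1}u\cdot\nabla_{\xi^i},\qquad \mathcal L_0=-\gamma u\cdot\nabla_u+\theta\gamma:\nabla_u^2,\qquad \mathcal L_1=u\cdot\nabla_x+F\cdot\nabla_u.$$
For $j\le3$, let $\mathcal P^j$ be the polynomials in $(\xi,u)$ of degree at most four, with coefficients depending on $x$, normed by the $C^j$ norms of the coefficients. Write $f^+$ and $f^-$ for the even and odd parts in $u$. The operator $\mathcal L_1$ exchanges these parities and costs one derivative.

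*Step 1: frozen coefficients.* In $S_t=e^{t\mathcal G_i}$, $0\le t\le1$, the position $x$ is a parameter. Put $R_t=e^{-t\gamma/\varepsilon^2}$, so that $\|R_t\|_{C^3}\le Ce^{-ct/\varepsilon^2}$. Then $S_tf$ is the expectation of $f$ after the substitution
$$(\xi^i,u)\mapsto\big(\xi^i+\varepsilon M(I-R_t)u+\eta_1,\ R_tu+\eta_2\big).$$
Here $(\eta_1,\eta_2)$ is centered Gaussian, with
$$\begin{gathered}
\operatorname{Cov}\eta_1=2tD-\varepsilon^2\theta M^2(3I-4R_t+R_t^2),\\
\operatorname{Cov}(\eta_1,\eta_2)=\varepsilon\theta M(I-R_t)^2,\qquad \operatorname{Cov}\eta_2=\theta(I-R_t^2).
\end{gathered} \tag{3.3}$$

By Wick's formula, the matrix of $S_t$ in the monomial basis is polynomial in $\varepsilon,t,\theta,M,R_t$. Treat these as independent variables. Changing the sign of $\varepsilon$ conjugates $S_t$ by the reflection $u\mapsto-u$. So the entries that change parity are odd in $\varepsilon$, and the others are even in $\varepsilon$. Moreover, $S_t$ annihilates odd polynomials when $\varepsilon=0$ and $R_t=0$. In each $\mathcal P^j$, therefore,
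$$\begin{aligned}
\|(S_tf)^+\|&\le C\big(\|f^+\|+\varepsilon\|f^-\|\big),\\
\|(S_tf)^-\|&\le C\big(\varepsilon\|f^+\|+(\varepsilon^2+e^{-ct/\varepsilon^2})\|f^-\|\big).
\end{aligned} \tag{3.4}$$

*Step 2: averaging.* The operator $e^{t\mathcal L_0/\varepsilon^2}$ makes only the substitution in $u$. It differs from averaging $u$ over $\mathcal N(0,\theta I)$ by an operator of norm at most $Ce^{-ct/\varepsilon^2}$.

Let $q\in\mathcal P^1$ be odd in $u$, so that its average is zero. Apply Itô's formula to $e^{(t-t')\mathcal L_0/\varepsilon^2}q$ for $0\le t'\le t$. The remaining part of the generator is $\varepsilon^{-1}(u\cdot\nabla_{\xi^i}+\delta\mathcal L_1)$, and the exponential factor has integral at most $C\varepsilon^2$. Hence
$$\mathbb E_kq(x_t,\xi_t,u_t)=O\big((e^{-ct/\varepsilon^2}+\varepsilon)\|q\|_{\mathcal P^1}\big). \tag{3.5}$$
If $q$ does not depend on $\xi$, the term $\varepsilon$ improves to $\delta\varepsilon=\sqrt\mu$. Taking $t=1$ gives (3.2).

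*Step 3: expansion.* Let $f(\xi)$ be a fixed polynomial of degree at most two. Solve backwards, on $[1,2]$ and then on $[0,1]$,
$$(\partial_t+\mathcal G_i)f_t^0=0,\quad f_2^0=f,\qquad (\partial_t+\mathcal G_i)f_t^1=-\varepsilon^{-1}\mathcal L_1f_t^0,\quad f_2^1=0.$$
Call a polynomial *balanced* if its even part is $O(1)$ and its odd part is $O(\varepsilon)$. By (3.4), $S_t$ preserves this property, so $f_t^0$ is balanced in $\mathcal P^3$. The source $\varepsilon^{-1}\mathcal L_1f_t^0$ then has even part $O(1)$ and odd part $O(\varepsilon^{-1})$. Duhamel's formula and (3.4), integrated in time, show that $f_t^1$ is balanced in $\mathcal P^2$.

Itô's formula for $f^0+\delta f^1$ leaves the remainder $\delta^2\varepsilon^{-1}\int_0^2\mathbb E_k\mathcal L_1f_t^1\,dt$. The even part of $\mathcal L_1f_t^1$ is $O(\varepsilon)$. Its odd part is bounded in $\mathcal P^1$, and contributes $O(\varepsilon)$ to the integral by (3.5). Thus
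$$\mathbb E_kf(\xi_2)=(f_0^0+\delta f_0^1)(X_k,0,U_k)+O(\delta^2). \tag{3.6}$$

*Step 4: the leading terms.* Let $f$ be a quadratic form. The reflection $(\xi,u)\mapsto(-\xi,-u)$ commutes with $\mathcal G_i$ and anticommutes with $\mathcal L_1$. Hence $f_0^1(x,0,u)$ is odd in $u$. Since $f_0^1$ is balanced, $\delta f_0^1(x,0,u)=\sqrt\mu\,q(x,u)$ with $q$ of the stated kind.

By (3.3) and (3.1), up to $O(\mu^2)$, the term $f_0^0$ equals $\varepsilon^2\theta M^2$ for $f=\xi^0\otimes\xi^1$. It equals $2D-2\varepsilon^2\theta M^2$ for $f=\xi^1\otimes\xi^1$. This gives the formulas for $H^D$ and $H^\kappa$.

For $f=\xi^1$ we have $f_t^0=\xi^1+\varepsilon A_tu$, where
$$A_t=M(I-R_1)R_{1-t}\quad(t\le1),\qquad A_t=M(I-R_{2-t})\quad(t\ge1).$$
Consequently,
$$f_0^1=\int_0^2e^{t\mathcal L_0/\varepsilon^2}\big[A_tF+((u\cdot\nabla)A_t)u\big]\,dt.$$
For $t\le1/2$, $A_t$ is $O(\mu^2)$ in $C^1$. For $t\ge1/2$, the semigroup is the Gaussian average up to $O(\mu^2)$. Also $\int_0^2A_t\,dt=M+O(\mu^2)$ in $C^1$. Hence $f_0^1=MF+\theta\operatorname{div}M+O(\mu^2)$. Dividing (3.6) by $\delta$ gives the formula for $H^b$. ∎

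Put $\sigma_b=T^{-1/2}$, $\sigma_D=T^{-3/4}$ and $\sigma_\kappa=T^{-3/4}+N^{-1/2}$.

**Lemma 3.2.** *We can write $H_k^m=m(X_k)+\zeta_k^m+\nu_k^m$, where $\nu_k^b=O(\sqrt\tau)$ and $\nu_k^m=O(\sigma_m)$ for $m=D,\kappa$. For every deterministic periodic $\phi\in C^1$,*
$$\frac1\ell\sum_{k=1}^\ell\phi(X_k)\zeta_k^m=O\big(\sigma_m(\|\phi\|_\infty+J^{-1}\|\nabla\phi\|_\infty)\big).$$

*Proof.* Let $\nu_k^m$ be the remainder in Lemma 3.1, and normalize $\phi$ so that the norm in the statement is one. The variables $\phi(X_k)(H_k^m-\mathbb E_kH_k^m)$ are martingale differences along even $k$ and along odd $k$. By Burkholder's inequality and (2.5), their averages are $O(T^{-1/2})$, $O(\ell^{-1/2})$ and $O(\varepsilon^{-2}\ell^{-1/2})$ for $m=b,D,\kappa$ respectively. Likewise, (3.2) gives
$$\frac1\ell\sum_{k=1}^\ell\phi(X_k)q^m(X_k,U_k)=O(\ell^{-1/2}+\sqrt\mu\,J).$$
All errors for $D$ are therefore $O(\sqrt{\tau/T}+\tau+\mu J)$, which is $O(\sigma_D)$ by (3.1).

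The errors for $\kappa$ are $\varepsilon^{-2}$ times larger. We have $\varepsilon^{-2}\mu J=\tau J\le CT^{-3/4}$. If $\tau=\Delta$, then A2 gives
$$\varepsilon^{-2}(\sqrt{\tau/T}+\tau)=\frac\Delta\mu(n^{-1/2}+\Delta)\le CN^{-1/2}.$$
If $\tau>\Delta$, then $\tau\le2\mu\log^2\mu$, and the left side is at most $CT^{-1}\log^4T$. ∎

We also need the observations to cover the torus. Write $\rho_\ell(\phi)=\ell^{-1}\sum_{k=1}^\ell\phi(X_k)$ and $\rho(\phi)=\int\phi\rho$.

**Lemma 3.3.** *For deterministic periodic $\phi$,*
$$(\rho_\ell-\rho)(\phi)=O\big((T^{-1/2}+\sqrt\tau)\|\phi\|_{C^{s_0}}\big).$$

*Proof.* Take $\|\phi\|_{C^{s_0}}=1$ and $\chi$ as in F1. Taylor's formula at $X_k$ gives
$$\frac{\chi(X_{k+2})-\chi(X_{k+1})}{\tau}=\nabla\chi(X_k)\cdot H_k^b+\nabla^2\chi(X_k):H_k^D+O(\sqrt\tau).$$
Average over $k$. The left side telescopes to $O(1/T)$. By Lemma 3.2, the right side becomes $\rho_\ell(\mathcal A\chi)+O(T^{-1/2}+\sqrt\tau)$. ∎

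**Theorem 3.4.** *Under A1 and A2,*
$$\mathbb E\|\hat F-F\|_2\le C\mathcal R.$$
*If it is known that $\theta\equiv1$, the estimator with $\hat\theta=1$ and $J=\lfloor T^{1/(2s+d)}\rfloor$ has risk at most $CT^{-s/(2s+d)}$.*

*Proof.* Let $e_j(x)=e^{2\pi ij\cdot x}$. By Lemma 3.3 and $s_0<s-d/2$,
$$\Xi:=\sum_{|j|_\infty\le2J}|(\rho_\ell-\rho)(e_j)|=O(J^{d+s_0}T^{-1/2}\log T)=O(T^{-c}).$$
So the event $\Omega_0=\{\Xi\le\frac12\min\rho\}$ fails with probability at most $C_pT^{-p}$, for every $p$. For $\phi\in V_J$, the Fourier coefficients of $\phi^2$ are bounded by $\|\phi\|_2^2$. Hence $\rho_\ell(\phi^2)\ge c\|\phi\|_2^2$ on $\Omega_0$.

Least squares is an orthogonal projection in the empirical norm. On $\Omega_0$, therefore,
$$c\|\hat m-m_J\|_2\le\|m-m_J\|_\infty+\Big(\frac1\ell\sum_k|\nu_k^m|^2\Big)^{1/2}+\Big(\sum_{|j|_\infty\le J}\Big|\frac1\ell\sum_ke_j(X_k)\zeta_k^m\Big|^2\Big)^{1/2}.$$
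The last term is $O(J^{d/2}\sigma_m)$ by Lemma 3.2. The choice of $J$ and (3.1) give
$$\sqrt\tau+J^{d/2}\sigma_b\le CJ^{-s},\qquad J^{d/2}(\sigma_D+\sigma_\kappa)\le CJ^{-s-1}.$$
Thus, on $\Omega_0$, the norm $\|\hat m-m_J\|_2$ is $O(J^{-s})$ for $b$ and $O(J^{-s-1})$ for $D$ and $\kappa$. On this event F2 yields
$$\|\hat b-b\|_2+\|\hat D-D\|_{H^1}+\|\hat\kappa-\kappa\|_{H^1}=O(J^{-s}), \tag{3.7}$$
$$\|\hat b-b\|_\infty+\|\hat D-D\|_{C^1}+\|\hat\kappa-\kappa\|_{C^1}=O(J^{d/2-s}). \tag{3.8}$$

Let $\Omega_1\subset\Omega_0$ be the event that the left side of (3.8) is below a small constant. Then $\mathbb P(\Omega_1^c)\le C_pJ^{-p}$ for every $p$. Formula (2.3) is a smooth function of $(b,D,\kappa,\nabla D,\nabla\kappa)$ wherever $D$ and $\kappa$ are positive. So on $\Omega_1$ the estimator is not reset to zero, and (3.7) gives $\|\hat F-F\|_2=O(J^{-s})$. Outside $\Omega_1$ the error is bounded. This proves the first claim.

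The second claim has the same proof with $\kappa$ omitted, since $N$ enters only through $\sigma_\kappa$. ∎

## 4. Optimality

Let $\psi$ be smooth and periodic with $\psi(x_0)=0$. Put $\alpha_j=\|\psi\|_{C^j}$, and suppose that $\alpha_2\le1/4$. Consider
$$F=\nabla g,\qquad\gamma=gI,\qquad\theta=g,\qquad\text{where } g=1+\psi. \tag{4.1}$$
Then $b=0$ and $D=I$, so all these systems have free Brownian motion as their limit. We will bound the information about $\psi$ in the law $\mathbb P_\psi$ of the observations. Until Theorem 4.3 we assume A2, $\mu\le\Delta^{5/4}$, and that $\Delta$ is small.

We reveal the variable $Z=x+\mu\dot x/g(x)$ halfway between observation times. This cuts the record into nearly independent blocks, namely $[0,\Delta/2]$ and $[(k-\frac12)\Delta,(k+\frac12)\Delta]$ for $1\le k\le n$.

Fix a block starting at $t_*$. In this section $\delta^2$ is its length and $\varepsilon^2=\mu/\delta^2\le2\Delta^{1/4}$. Put $Z_*=Z(t_*)$ and, for $0\le t\le1$,
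$$z_t=\frac{Z(t_*+\delta^2t)-Z_*}{\delta},\qquad r_t=\frac{(Z-x)(t_*+\delta^2t)}{\delta}.$$
The position is $X=Z_*+\delta(z-r)$. By (2.4), for a standard Brownian motion $B$,
$$\begin{gathered}
dz=\sqrt2\,dB+Q\,dt,\qquad dr=-\varepsilon^{-2}g(X)r\,dt+dz,\\
Q=\delta\big(g(X)^{-1}I-\varepsilon^{-2}r\otimes r\big)\nabla g(X).
\end{gathered} \tag{4.2}$$
Let $(\bar z,\bar r)$ solve the same equations from the same initial values, with $Q=0$ and with $g(X)$ replaced by $g_*=g(Z_*)$. Define
$$G=(z_{1/2}-r_{1/2},\,z_1),\qquad\bar G=(\bar z_{1/2}-\bar r_{1/2},\,\bar z_1),\qquad\mathcal E=G-\bar G.$$
Since $Z(0)=x_0+\mu v_0$, the observations are an affine function of the $n+1$ vectors $G$, and this function does not depend on $\psi$.

To estimate $\mathcal E$, put $\beta=\delta\varepsilon\alpha_1+\delta^2\alpha_2$ and
$$\mathcal Kf(t)=\varepsilon^{-2}\int_0^te^{-(t-t')/(2\varepsilon^2)}f(t')\,dt',\qquad y=1+\varepsilon^{-1}(|\bar r|+\mathcal K|\bar r|),$$
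$$\Lambda=1+|r_0|+\sup_{[0,1]}|B|+\varepsilon^{-2}\int_0^1|\bar r|^2\,dt.$$
The operator $\mathcal K$ has norm at most $2$ on each $L^p[0,1]$. Integration by parts gives $|\bar z|+|\bar r|\le5\Lambda$. Hence
$$\int_0^1\big(y^2+(\mathcal Ky)^2\big)\,dt\le C\Lambda,\qquad\varepsilon(y+\mathcal Ky)\le C\Lambda. \tag{4.3}$$
By (2.5), $r_t$ and $\bar r_t$ are $O(\varepsilon)$. So $\Lambda$ and $\mathcal Ky(1/2)$ are $O(1)$.

The noise in (4.2) is additive. For fixed $Z_*$ and $r_0$, the system is therefore an ordinary differential equation driven by any continuous path $B$.

**Lemma 4.1.** *(i) $\mathcal E=O(\beta)$.*

*(ii) Fix $C_1$ and let $\delta$ be small enough. For every path with $\Lambda\le C_1\delta^{-1/4}$, the solution of (4.2) exists on $[0,1]$. Let a prime denote the derivative with respect to $B$ in a direction $h$ with $h(0)=0$ and $|\dot h|\le C_1$. Then*
$$|\mathcal E|+|\mathcal E'|\le C\delta\Lambda^2,\qquad|\mathcal E'|\le C\beta\Lambda^2\big(1+\mathcal Ky(1/2)\big).$$

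*Proof.* We have $z_t-\bar z_t=\int_0^tQ$. The difference $w=r-\bar r$ satisfies
$$\dot w=-\varepsilon^{-2}g_*w-\varepsilon^{-2}(g(X)-g_*)r+Q,\qquad w_0=0. \tag{4.4}$$

(i) Since $r=O(\varepsilon)$, we have $Q=O(\delta\alpha_1)$, then $z=O(1)$, and then $g(X)-g_*=O(\delta\alpha_1)$. Equation (4.4) gives $w_t=O(\delta\varepsilon\alpha_1)$.

Next put $\chi=\frac\delta2(r\otimes r)\nabla\log g(X)$, which is $O(\delta\varepsilon^2\alpha_1)$. The drift of $r\otimes r$ is $2I-2\varepsilon^{-2}g\,r\otimes r+Q\otimes r+r\otimes Q$, and $\dot X=\delta\varepsilon^{-2}gr$. Therefore
$$d\chi=\big(Q+O(\delta^2\varepsilon\alpha_2)\big)dt+O(\delta\varepsilon\alpha_1)\,dB.$$
This gives $\int_0^tQ=O(\beta)$.

(ii) As long as $|z|+|r|\le6\Lambda$, the last two terms of (4.4) are bounded by
$$C\delta\alpha_1\Lambda\big(1+\varepsilon^{-2}|\bar r|+\varepsilon^{-2}|w|\big).$$
Since $g_*\ge3/4$ and $\delta\Lambda$ is small, the damping absorbs the term in $|w|$ and remains at least $1/(2\varepsilon^2)$. Hence $|w|\le C\delta\varepsilon\alpha_1\Lambda y$. It follows that $|r|\le C\varepsilon y$ and $|Q|\le C\delta y^2$. By (4.3),
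$$|z-\bar z|+|w|\le C\delta\Lambda^2\le C\delta^{1/2}.$$
So the level $6\Lambda$ is never reached, and these bounds hold on $[0,1]$.

For the derivatives, we have $|\bar z'|\le C$ and $|\bar r'|\le C\varepsilon^2$. As long as $|z'-\bar z'|+|w'|\le1$, we also have $|X'|\le C\delta$. Differentiating $Q$ gives
$$|Q'|\le C\delta^2\alpha_2y^2+C\delta\alpha_1\varepsilon^{-1}y|r'|\le C\beta y^2+C\delta\alpha_1\varepsilon^{-1}y|w'|. \tag{4.5}$$
Differentiating (4.4) gives
$$\dot w'=-\varepsilon^{-2}g_*w'-\varepsilon^{-2}(g(X)-g_*)(\bar r'+w')-\varepsilon^{-2}(\nabla g\cdot X')r+Q'.$$
Apart from the damping, the terms in $|w'|$ have coefficient at most $C\delta\Lambda\varepsilon^{-2}$, and are absorbed as before. By (4.3), the others are at most $C\Lambda\varepsilon^{-1}(\delta\alpha_1+\delta^2\alpha_2)y$. Therefore
$$|w'|\le C\Lambda\varepsilon(\delta\alpha_1+\delta^2\alpha_2)\,\mathcal Ky.$$
This is bounded both by $C\beta\Lambda\mathcal Ky$ and by $C\delta\Lambda^2$. Inserting the displayed bound in (4.5), and using (4.3) and $\alpha_1^2\le\alpha_2$, we get $\int|Q'|\le C\beta\Lambda^2$. So the level $1$ is never reached either, and the claim follows. ∎

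The velocity contributes a term of size $\varepsilon$ to $G$, but it changes the covariance of $\bar G$ only by $\varepsilon^2$. This is why the information per block is of order $\varepsilon^4$.

**Lemma 4.2.** *There are a law $\mathbb Q$ not depending on $\psi$, and laws $\tilde{\mathbb P}_\psi$, such that $\|\mathbb P_\psi-\tilde{\mathbb P}_\psi\|_{TV}\le C\Delta^2$ and*
$$\mathrm{KL}(\tilde{\mathbb P}_\psi\|\mathbb Q)\le C\big(N\alpha_0^2+\sqrt N\,\alpha_1^2+\alpha_2^2+\Delta^2\big).$$

*Proof.* Condition on the past at the start of a block. Then
$$\bar G=\big(-e^{-g_*/(2\varepsilon^2)}r_0,\,0\big)+\sqrt2\Big(\int_0^{1/2}\big(1-e^{-g_*(1/2-t)/\varepsilon^2}\big)dB_t,\ B_1\Big).$$
The first term is $O(\Delta^2)$. The second is centered Gaussian. Direct integration shows that its covariance $\Sigma(g_*)$ satisfies
$$\Sigma(g_*)=\begin{pmatrix}I&I\\I&2I\end{pmatrix}+O(\varepsilon^2),\qquad|\Sigma(g_*)-\Sigma(1)|\le C\varepsilon^2\alpha_0. \tag{4.6}$$

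Write this Gaussian term as $\Sigma(g_*)^{1/2}a$. Then $a_i=\int\dot h_i\cdot dB$, where the $2d$ functions $\dot h_i$ are orthonormal and uniformly bounded. Decompose $B=B^\perp+\sum_i a_ih_i$. Given the past and $B^\perp$, the vector $a$ is standard normal, and we regard $\mathcal E$ and $\Lambda$ as functions of $a$. Since $|\bar r'|\le C\varepsilon^2$,
$$\Lambda(a)\le C(\Lambda(0)+|a|^2),\qquad\Lambda(0)\le C(\Lambda(a)+|a|^2).$$
In particular, $\Lambda(0)=O(1)$.

Choose a smooth cutoff $\varphi$ equal to $1$ on the unit ball and supported in the ball of radius $2$. Define
$$\tilde G=\bar G+\mathbf 1_{\{\Lambda(0)\le\delta^{-1/4}\}}\,\varphi(\delta^{1/8}a)\,\mathcal E(a).$$
Markov's inequality gives $\mathbb P(\tilde G\ne G)\le C\Delta^4$. Lemma 4.1(ii) applies on the support of the two cutoffs.

Write $\Sigma(1)^{-1/2}\tilde G=a+\Upsilon(a)$. By (4.6) and Lemma 4.1, the map $\Upsilon$ is $C^1$, with $\sup_a|\nabla\Upsilon|\le C(\varepsilon^2+\delta^{1/2})\le1/2$, and
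$$\mathbb E\big(|\Upsilon|^2+|\nabla\Upsilon|^2\big)\le C(\varepsilon^4\alpha_0^2+\beta^2+\Delta^4). \tag{4.7}$$
Thus $a\mapsto a+\Upsilon(a)$ is a diffeomorphism. By a change of variables, the relative entropy of the conditional law of $\tilde G$ with respect to $\mathcal N(0,\Sigma(1))$ is
$$\mathbb E_a\Big[\tfrac12|\Upsilon|^2+a\cdot\Upsilon-\log\det(I+\nabla\Upsilon)\Big].$$
Gaussian integration by parts replaces $a\cdot\Upsilon$ by $\operatorname{tr}\nabla\Upsilon$, which cancels the linear part of the log determinant. The entropy is therefore at most $C\,\mathbb E_a(|\Upsilon|^2+|\nabla\Upsilon|^2)$.

Each $\tilde G$ is measurable at the end of its block. By the chain rule and convexity, the entropy of their joint law relative to the product of the reference Gaussians is at most a constant times the sum of (4.7) over the blocks. That sum is at most
$$C\big(N\alpha_0^2+n\mu\alpha_1^2+n\Delta^2\alpha_2^2+n\Delta^4\big).$$
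Here $n\Delta^2\le K$ and $n\mu=\sqrt{Nn\Delta^2}\le\sqrt{KN}$.

Let $\tilde{\mathbb P}_\psi$ and $\mathbb Q$ be the images of the two laws under the affine map that produces the observations. Taking images cannot increase relative entropy. A union bound over the blocks gives the total variation estimate. ∎

**Theorem 4.3.** *Under A2,*
$$c\,\mathcal R\le\inf_{\tilde F}\ \sup_{(F,\gamma,\theta)\text{ satisfying A1}}\mathbb E\|\tilde F-F\|_2\le C\,\mathcal R,$$
*where the infimum is over all estimators based on the observations. Over the subclass $\theta\equiv1$, the minimax risk is of order $T^{-s/(2s+d)}$.*

*Proof.* The upper bounds are Theorem 3.4. For the lower bounds, fix a nonzero $\phi\in C_c^\infty((0,1)^d)$. For an integer $J\ge32$ and a small $\eta>0$, define the periodic functions
$$\psi_\omega(x)=\eta J^{-s-1}\sum_{j\in\mathbb Z^d}\omega_{j\bmod J}\,\phi\big(J(x-x_0)-j\big),\qquad\omega\in\{0,1\}^{J^d}.$$
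They vanish at $x_0$ and satisfy $\|\psi_\omega\|_{C^{s+1}}\le C\eta$ and $\alpha_i\le C\eta J^{i-s-1}$.

By F3, we can select at least $2^{J^d/8}$ of them whose gradients are $c\eta J^{-s}$ apart in $L^2$. Suppose that the corresponding laws are within $1/4$ in total variation of laws whose entropy relative to one fixed law is at most $J^d(\log2)/32$. Fano's inequality then gives an average testing error of at least $1/4$, so the risk is at least $c\eta J^{-s}$. We apply this twice.

First take $\gamma=I$, $\theta=1$, $F=\nabla\psi_\omega$ and $J=\max\{32,\lceil T^{1/(2s+d)}\rceil\}$. By Girsanov's theorem, the entropy relative to $F=0$ is at most
$$\tfrac14T\sup|F|^2\le C\eta^2J^d.$$
For small $\eta$ this proves the lower bound $cT^{-s/(2s+d)}$ for both classes.

That bound suffices if $T$ is bounded or $N>T^{(2s+2+d)/(2s+d)}$. Otherwise $\Delta$ is small and $N\le T^{7/5}$, so
$$\mu^2=N\Delta^3/T\le K^{2/5}\Delta^{13/5}\le\Delta^{5/2}.$$
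Hence Lemma 4.2 applies to the systems (4.1) with $\psi=\psi_\omega$, and these satisfy A1 for small $\eta$. Take $J=\max\{32,\lceil N^{1/(2s+2+d)}\rceil\}$. The entropy is at most
$$C\eta^2\big(J^d+J^{1+d/2-s}+J^{2-2s}\big)+C\Delta^2\le C(\eta^2+\Delta^2)J^d.$$
This gives the lower bound $c\min\{1,N^{-s/(2s+2+d)}\}$. ∎

As $T\to\infty$ under A2, there are thus three regimes.

| Mass | Minimax risk |
|---|---|
| $\mu\lesssim\Delta/\sqrt n$ | does not tend to zero |
| $\Delta/\sqrt n\ll\mu\lesssim\Delta^{3/2}T^{1/(2s+d)}$ | $(n\mu^2/\Delta^2)^{-s/(2s+2+d)}$ |
| $\mu\gtrsim\Delta^{3/2}T^{1/(2s+d)}$ | $T^{-s/(2s+d)}$, as at known temperature |

Both transitions occur at $\mu\ll\Delta$, where the sampling does not resolve the velocity. Sending the mass to zero first is harmless in the homogeneous medium of [1]. In an unknown medium it makes uniformly consistent force measurement impossible.

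## 5. An example

We return to the estimation of a single force parameter. A colloidal particle moves in a periodic potential of known shape and unknown strength,
$$F=\lambda\nabla\Phi,\qquad\lambda\in[-1,1].$$
Here $\Phi$ is smooth and nonconstant, with $\|\nabla\Phi\|_{C^s}\le L$. The friction and temperature are unknown and satisfy A1. Constants may now depend on $\Phi$. Define
$$\hat\lambda=\|\nabla\Phi\|_2^{-2}\int\hat F\cdot\nabla\Phi.$$

**Theorem 5.1.** *Assume A2 and $\mu\log^2\mu\le\Delta$. The minimax mean absolute error for $\lambda$ is of order*
$$\mathcal R_0=\min\{1,\ T^{-1/2}+N^{-1/2}\},$$
*and $\hat\lambda$ attains it.*

*Proof.* For the lower bound, first compare $\lambda=0$ with $\lambda=\eta T^{-1/2}$ in the medium $\gamma=I$, $\theta=1$. For small $\eta$, Girsanov's theorem and Pinsker's inequality put the two laws within $1/2$ in total variation. So the risk is at least $cT^{-1/2}$.

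It remains to treat large $T$ with $N\le T$, in which case $\mu\le\Delta^{3/2}$. Compare the systems (4.1) with $\psi=0$ and with
$$\psi=\lambda(\Phi-\Phi(x_0)),\qquad\lambda=\eta\min\{1,N^{-1/2}\}. \tag{5.1}$$
By Lemma 4.2 and Pinsker's inequality, both laws are within $C(\eta+\Delta)$ of $\mathbb Q$ in total variation. For small $\eta$ the risk is therefore at least $c\lambda$.

For the upper bound, take $J\ge1$ and $T$ large, and note that $\tau=\Delta\le K/T$. Since $J^{-2s}\le J^{-s-1-d/2}\le C\mathcal R_0$, we may discard $\Omega_1^c$ and all terms that are $O(J^{-2s})$.

Formula (2.3) is affine in $(b,\nabla D,\nabla\kappa)$, with coefficients that are smooth in $(D,\kappa)$. Taylor's formula, (3.7) and integration by parts give, on $\Omega_1$,
$$\hat\lambda-\lambda=\sum_m\int\varphi_m(\hat m-m)+O(J^{-2s}).$$
Here $m$ runs over the entries of $b,D,\kappa$, and the functions $\varphi_m$ are deterministic and bounded in $C^s$. Let $\phi=(\varphi_m/\rho)_J$ as in F2. Each integral equals
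$$\int(\varphi_m-\phi\rho)(\hat m-m)+(\rho-\rho_\ell)\big(\phi(\hat m-m_J)\big)+(\rho-\rho_\ell)\big(\phi(m_J-m)\big)+\rho_\ell\big(\phi(\hat m-m)\big).$$

The first term is $O(J^{-2s})$. In the second, the argument lies in $V_{2J}$ and has $L^2$ norm $O(J^{-s})$. Cauchy–Schwarz over its Fourier modes and Lemma 3.3 give $O(T^{-1/2}J^{s_0+d/2-s})$, which is $O(T^{-1/2})$.

The third term is $O(T^{-1/2})$ by Lemma 3.3, since its argument is deterministic and bounded in $C^2$. By the normal equations of least squares, the fourth equals $\ell^{-1}\sum_k\phi(X_k)(\zeta_k^m+\nu_k^m)$. This is $O(\mathcal R_0)$ by Lemma 3.2. ∎

For the sampling scheme $T\asymp\sqrt n$ of [1], the optimal error is of order
$$\min\Big\{1,\ n^{-1/4}+\frac1{n\mu}\Big\}.$$
The strength can be estimated consistently exactly when $n\mu\to\infty$. The usual rate $n^{-1/4}$ is available exactly when $\mu\gtrsim n^{-3/4}$.

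The threshold $N\to\infty$ also governs a thermodynamic quantity that the limit equation misses. For scalar friction, the anomalous entropy production of [17] is proportional to $\int|\nabla\theta|^2(\gamma\theta)^{-1}\rho$. Let $T\to\infty$ under A2. If $N\to\infty$, substituting $\hat\theta$, $\hat\gamma=d\hat\theta/\operatorname{tr}\hat D$ and $\rho_\ell$ estimates it consistently, by (3.8) and Lemma 3.3. If $N$ stays bounded along a subsequence, the two systems compared in (5.1) have values a fixed distance apart and laws within $1/2$ in total variation. Hence this entropy production can be estimated from the positions, uniformly over these media, if and only if $N\to\infty$.
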